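# A Short Proof That BIC Is Consistent for Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lan, Wang and Tsai (2012) introduced a Bayesian information criterion (BIC) for identifying the stocks that have non-zero weight in the minimal variance portfolio. They proved it consistent for a fixed number of stocks whose return vectors are independent and identically distributed, normal with mean zero, and have a nonsingular covariance matrix. We give a short, self-contained proof of their theorem. One determinant identity writes the criterion in terms of a quadratic form in the estimated violation of their linkage condition, and both overfitting and underfitting are ruled out directly from that form. The only distributional property used is root-$n$ consistency of the sample covariance matrix, which can therefore replace normality and independence.

KEY WORDS: Bayesian Information Criterion; Linkage Condition; Minimal Variance Portfolio; Schur Complement; Selection Consistency

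## 1. INTRODUCTION

Among the efficient portfolios of Markowitz (1952), the minimal variance portfolio is determined by the covariance matrix of the returns alone. A stock with zero weight in this portfolio does nothing to lower its risk, yet it adds parameters that must be estimated. One would therefore like to recognize such stocks from data.

Lan, Wang and Tsai (2012), hereafter LWT, treated this as a model selection problem. They characterized the portfolios that contain all relevant stocks by a restriction on regression coefficients, called the linkage condition. They then built a criterion in the manner of Schwarz (1978) from the restricted normal likelihood, and their main theorem states that it is selection consistent. Their proof compares nested pairs of portfolios. For each pair, it splits the likelihood into three factors and derives constrained and unconstrained estimators for the middle factor. An underfitted portfolio is compared first with its union with the optimal portfolio, to which the overfitted case is then applied.

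Two other lines of research are closely related. The first concerns tests of portfolio efficiency and spanning, where likelihood ratios are commonly rewritten as quadratic forms; see Huberman and Kandel (1987), Gibbons et al. (1989), and Kan and Zhou (2012). Inference specific to the minimal variance portfolio is developed by Kempf and Memmel (2006), Frahm (2010), and Glabadanidis (2017). The second concerns the consistency of information criteria in regression (Nishii, 1984), in general parametric models (Sin and White, 1996), and in covariance structure models (Huang, 2017; Nguyen and Hirose, 2026). In that literature it is well understood that normality is not essential for consistency. We borrow the determinant calculation from the first line of work and the division into overfitted and underfitted models from the second, but we invoke no theorem from either.

The aim of this article is to show that LWT's theorem needs very little machinery. The BIC values of all portfolios share one term, the log-determinant of the full sample covariance matrix. Once it is removed, what remains is the penalty plus an explicit non-negative quantity whose size can be read off. The three-factor likelihoods, the additional estimators, and the auxiliary union portfolio are then unnecessary. The linkage condition, which LWT obtain from two separate variance comparisons, also reduces to reading one linear system in block form.

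Section 2 sets up the criterion and states the theorems, and Section 3 concludes. The two proofs are in the Appendix. Since the criterion itself is unchanged, we refer to LWT for numerical studies.

## 2. BAYESIAN INFORMATION CRITERION

### 2.1. Relevant and Irrelevant Stocks

Let $X_1,\dots,X_n\in\mathbb R^d$ be return vectors with mean zero and a common positive definite covariance matrix $\Sigma$. As in LWT, $d$ and $\Sigma$ do not vary with $n$. Write $\mathbf 1$ for a vector of ones of the appropriate length. The minimal variance weights and the set of relevant stocks are

$$
\omega_0=\frac{\Sigma^{-1}\mathbf 1}{\mathbf 1^\top\Sigma^{-1}\mathbf 1},
\qquad
\mathcal S_0=\{j:\omega_{0j}\neq0\}.
$$

A portfolio is a non-empty subset $\mathcal S$ of $\mathcal S_F=\{1,\dots,d\}$. In particular, $\mathcal S_0$ is a portfolio, because the weights sum to one.

Given $\mathcal S$, we partition vectors and matrices so that block 1 corresponds to $\mathcal S$ and block 2 to $\mathcal S^c$. Define

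$$
u_{\mathcal S}=\mathbf 1-\Sigma_{21}\Sigma_{11}^{-1}\mathbf 1,
\qquad
v_{\mathcal S}=\big(\mathbf 1^\top\Sigma_{11}^{-1}\mathbf 1\big)^{-1},
\qquad
R_{\mathcal S}=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}.
\tag{2.1}
$$

Here $v_{\mathcal S}>0$, and the Schur complement $R_{\mathcal S}$ is positive definite. We drop the subscript when $\mathcal S$ is clear. If $\mathcal S=\mathcal S_F$, block 2 is empty; empty vectors and quadratic forms count as zero, and empty determinants as one.

The rows of $\Sigma_{21}\Sigma_{11}^{-1}$ hold the coefficients $\beta_{kj}$ in the regressions of the stocks $k\notin\mathcal S$ on the stocks $j\in\mathcal S$. The entries of $u_{\mathcal S}$ are thus $1-\sum_{j\in\mathcal S}\beta_{kj}$, and LWT's *linkage condition* is the equation $u_{\mathcal S}=0$. The following is their first theorem, which we prove in Appendix A.

**Theorem 1.** *Assume that $\Sigma$ is positive definite. Then a portfolio $\mathcal S$ contains $\mathcal S_0$ if and only if $u_{\mathcal S}=0$.*

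### 2.2. Maximum Likelihood Estimation

Let $\hat\Sigma=n^{-1}\sum_{t=1}^nX_tX_t^\top$. We work on the event that $\hat\Sigma$ is positive definite, whose probability tends to one whenever $\hat\Sigma\to_p\Sigma$. Let $\hat u$, $\hat v$ and $\hat R$ be given by (2.1) with $\hat\Sigma$ in place of $\Sigma$.

Under the normal likelihood restricted by the linkage condition, the covariance matrix of the stocks in $\mathcal S$ is estimated by $\hat\Sigma_{11}$. The conditional covariance matrix of the other stocks is estimated by

$$
\tilde\Sigma_{\mathcal S^c|\mathcal S}=\hat R+\hat v\,\hat u\hat u^\top .
\tag{2.2}
$$

This is equation (2.4) of LWT, whose multiplier $\tilde\lambda_{\mathcal S^c}$ equals $-n\hat v\hat u$.

Although (2.2) is part of the definition of the criterion, we derive it for completeness. For a matrix $B$ of regression coefficients, put $D=B-\hat\Sigma_{11}^{-1}\hat\Sigma_{12}$. The residuals $X_{t(\mathcal S^c)}-B^\top X_{t(\mathcal S)}$ have sample second moment matrix $\hat R+D^\top\hat\Sigma_{11}D$. This is the covariance estimator for the given $B$, and maximizing the likelihood over $B$ amounts to minimizing its determinant. The constraint $B^\top\mathbf 1=\mathbf 1$ reads $D^\top\mathbf 1=\hat u$. Under it, the Cauchy–Schwarz inequality gives, for every $z$,

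$$
z^\top D^\top\hat\Sigma_{11}Dz\ \ge\ \hat v\,(\mathbf 1^\top Dz)^2=\hat v\,(\hat u^\top z)^2 .
$$

The feasible choice $D=\hat v\,\hat\Sigma_{11}^{-1}\mathbf 1\hat u^\top$ attains equality for all $z$. Hence (2.2) is the smallest attainable matrix in the positive semi-definite order, and so it has the smallest determinant.

### 2.3. The BIC Criterion

The criterion of LWT is

$$
\mathrm{BIC}(\mathcal S)=\log\big|\hat\Sigma_{11}\big|+\log\big|\tilde\Sigma_{\mathcal S^c|\mathcal S}\big|+|\mathcal S|\,\frac{\log n}{n},
\tag{2.3}
$$

and $\hat{\mathcal S}_{\mathrm{BIC}}$ denotes a minimizer over all portfolios. The main result is proved in Appendix B.

**Theorem 2.** *Assume that $d$ and the positive definite matrix $\Sigma$ are fixed, and that*

$$
\hat\Sigma-\Sigma=O_p(n^{-1/2}).
\tag{2.4}
$$

*Then $P(\hat{\mathcal S}_{\mathrm{BIC}}=\mathcal S_0)\to1$ as $n\to\infty$. In particular, this holds when the $X_t$ are independent $N(0,\Sigma)$ vectors.*

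The last assertion is Theorem 2 of LWT. It follows from the first because, in that setting, each entry of $\hat\Sigma-\Sigma$ has mean zero and variance $O(1/n)$, so Chebyshev's inequality yields (2.4). The three remarks below record by-products and are not used in the proofs.

**Remark 1.** The same variance bound holds whenever

$$
\sup_t\sum_{s\ge1}\big|\mathrm{cov}(X_{ti}X_{tj},\,X_{si}X_{sj})\big|<\infty\qquad\text{for all } i,j.
$$

Theorem 2 therefore covers independent and identically distributed returns with finite fourth moments. It also covers serially dependent returns that satisfy this summability condition. LWT list the relaxation of independence as a topic for future research.

**Remark 2.** Block inversion gives $\mathbf 1^\top\hat\Sigma^{-1}\mathbf 1=\hat v^{-1}+\hat u^\top\hat R^{-1}\hat u$, that is, $1+\hat v\,\hat u^\top\hat R^{-1}\hat u=\hat v_{\mathcal S}/\hat v_{\mathcal S_F}$. Identity (A.1) in the Appendix then becomes

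$$
\mathrm{BIC}(\mathcal S)=\log\hat v_{\mathcal S}+|\mathcal S|\,\frac{\log n}{n}+\text{a term free of }\mathcal S .
$$

Thus LWT's criterion is the logarithm of the smallest in-sample variance attainable with the stocks in $\mathcal S$, plus the usual penalty. Comparisons of minimal variances are familiar from the testing literature cited in Section 1.

**Remark 3.** LWT state without proof that a backward elimination path is also consistent. Consider the path that starts from $\mathcal S_F$ and repeatedly deletes the stock whose removal gives the smallest BIC, until one stock remains. Under the assumptions of Theorem 2, (A.1) and (A.2) show that, with probability tending to one, every portfolio containing $\mathcal S_0$ has a smaller BIC than every portfolio not containing it. On that event, only irrelevant stocks are deleted until $\mathcal S_0$ is reached. By Theorem 2, minimizing BIC along this path therefore selects $\mathcal S_0$ with probability tending to one.

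## 3. CONCLUSIONS

For a fixed number of stocks, the consistency of LWT's criterion comes from the fact that its lack-of-fit term is governed by a positive definite quadratic form in $\hat u_{\mathcal S}$. This term is $O_p(1/n)$ at the optimal portfolio, which is too little to pay the penalty for one more stock. It has a positive limit whenever a relevant stock is missing. The argument does not address a number of stocks that grows with $n$, or non-zero weights that shrink with $n$. Those settings are also outside LWT's theorem.

## APPENDIX: TECHNICAL DETAILS

### Appendix A. The Proof of Theorem 1

The vector $\omega_0$ is a positive multiple of the unique solution $x$ of $\Sigma x=\mathbf 1$. Hence $\mathcal S\supseteq\mathcal S_0$ if and only if this system has a solution with $x_2=0$, that is, if and only if some $x_1$ satisfies

$$
\Sigma_{11}x_1=\mathbf 1\qquad\text{and}\qquad\Sigma_{21}x_1=\mathbf 1 .
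$$

The first equation says that $x_1=\Sigma_{11}^{-1}\mathbf 1$, and the second then says that $u_{\mathcal S}=0$. ∎

### Appendix B. The Proof of Theorem 2

The rank-one determinant formula gives $|\hat R+\hat v\hat u\hat u^\top|=|\hat R|\,(1+\hat v\,\hat u^\top\hat R^{-1}\hat u)$, and Schur's formula gives $|\hat\Sigma_{11}|\,|\hat R|=|\hat\Sigma|$. By (2.2) and (2.3), therefore,

$$
\mathrm{BIC}(\mathcal S)=\log|\hat\Sigma|+L(\mathcal S)+|\mathcal S|\,\frac{\log n}{n},
\qquad
L(\mathcal S)=\log\big(1+\hat v\,\hat u^\top\hat R^{-1}\hat u\big)\ \ge 0 .
\tag{A.1}
$$

The quantities $u$, $v$ and $R^{-1}$ are smooth functions of the positive definite matrix $\Sigma$. By (2.4), their estimators thus have errors $O_p(n^{-1/2})$. In particular,

$$
L(\mathcal S)\to_p c_{\mathcal S}=\log\big(1+v\,u^\top R^{-1}u\big),
\tag{A.2}
$$

where, by Theorem 1, $c_{\mathcal S}=0$ if $\mathcal S\supseteq\mathcal S_0$ and $c_{\mathcal S}>0$ otherwise. Moreover, $u_{\mathcal S_0}=0$ gives $\hat u_{\mathcal S_0}=O_p(n^{-1/2})$. Since $\log(1+y)\le y$, it follows that $L(\mathcal S_0)=O_p(1/n)$.

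CASE 1. Overfitted ($\mathcal S\supsetneq\mathcal S_0$). Because $L(\mathcal S)\ge0$ and $|\mathcal S|\ge|\mathcal S_0|+1$,

$$
n\{\mathrm{BIC}(\mathcal S)-\mathrm{BIC}(\mathcal S_0)\}\ \ge\ \log n-nL(\mathcal S_0)\ \to_p\ \infty .
$$

CASE 2. Underfitted ($\mathcal S\not\supseteq\mathcal S_0$). Because the penalties tend to zero, (A.2) gives

$$
\mathrm{BIC}(\mathcal S)-\mathrm{BIC}(\mathcal S_0)\ \to_p\ c_{\mathcal S}>0 .
$$

There are finitely many portfolios, so $\mathcal S_0$ is the unique minimizer of BIC with probability tending to one. ∎

## REFERENCES

Frahm, G. (2010), "Linear statistical inference for global and local minimum variance portfolios," *Statistical Papers*, 51(4).

Gibbons, M. R., Ross, S. A., and Shanken, J. (1989), "A test of the efficiency of a given portfolio," *Econometrica*, 57, 1121–1152.

Glabadanidis, P. (2017), "An exact test of the improvement of the minimum variance portfolio," *Working Paper, University of Adelaide*.

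Huang, P.-H. (2017), "Asymptotics of AIC, BIC, and RMSEA for model selection in structural equation modeling," *Psychometrika*, 82, 407–426.

Huberman, G., and Kandel, S. (1987), "Mean-variance spanning," *Journal of Finance*, 42, 873–888.

Kan, R., and Zhou, G. (2012), "Tests of mean-variance spanning," *Annals of Economics and Finance*, 13(1).

Kempf, A., and Memmel, C. (2006), "Estimating the global minimum variance portfolio," *Schmalenbach Business Review*, 58, 332–348.

Lan, W., Wang, H., and Tsai, C.-L. (2012), "A Bayesian information criterion for portfolio selection," *Computational Statistics & Data Analysis*, 56, 88–99. Theorem and equation numbers refer to the version of May 8, 2011.

Markowitz, H. M. (1952), "Portfolio selection," *Journal of Finance*, 7, 77–91.

Nguyen, H. D., and Hirose, K. (2026), "Consistency of the Bayesian information criterion for model selection in exploratory factor analysis," arXiv:2604.07998.

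Nishii, R. (1984), "Asymptotic properties of criteria for selection of variables in multiple regression," *The Annals of Statistics*, 12, 758–765.

Schwarz, G. (1978), "Estimating the dimension of a model," *The Annals of Statistics*, 6, 461–464.

Sin, C.-Y., and White, H. (1996), "Information criteria for selecting possibly misspecified parametric models," *Journal of Econometrics*, 71, 207–225.
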